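\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\es}{\mathcal{E}}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\sml}{\mathcal{S}_{m,L}}
\newcommand{\Acl}{\mathcal{A}}
\newcommand{\Bcl}{\mathcal{B}}
\newcommand{\Ccl}{\mathcal{C}}
\newcommand{\Dcl}{\mathcal{D}}
\newcommand{\mat}[2]{\left(\begin{array}{#1}#2\end{array}\right)}
\newcommand{\qed}{\hfill$\square$\medskip}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inp}[2]{\langle}{\rangle}{#1, #2}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\title{Analysis of Switched Optimization Algorithms by a Shift Inequality}
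\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order method that reaches its oracle through a time-varying network can be modeled as a switched linear system in feedback with a gradient. Miller, Scherer, Jakob, and Iannelli certify exponential convergence of such methods by a regulator equation and by linear matrix inequalities containing a Zames-Falb filter. This work gives a short, self-contained proof of their theorem. The proof sums two tangent-plane inequalities over time, which shows that delaying one of the two sector signals cannot increase the norm of their sum. The exponential rate is then introduced through summation by parts. No interpolation inequality, convex conjugate, or storage function for the gradient is needed. The printed theorem requires corrections in the order of two mode indices and in the measure of the initial error, and examples show that both corrections are necessary.
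\end{abstract}

\section{Introduction}
\label{sec:introduction}

Varying delays and lost packets can destabilize a gradient method. Their effect can be studied in the framework of \cite{lessard2016}, which treats an algorithm as a linear system in feedback with a gradient. Miller, Scherer, Jakob, and Iannelli \cite{miller2025} carried this framework over to systems that switch along a graph (see \cite{miller2026} for composite problems over time-invariant networks). Their main result \cite[Theorem 4.3]{miller2025} certifies an exponential rate by a regulator equation and one linear matrix inequality (LMI) per edge. Their analysis and synthesis procedures both rest on this certificate.

The difficulty of the theorem lies in an exponentially weighted Zames-Falb inequality \cite{zames1968,boczar2015}, which \cite{miller2025} quotes from \cite[Lemma 5]{scherer2023}. The established proof of this inequality \cite{lessard2016,scherer2021,scherer2023} has four stages. One proves the co-coercivity, or interpolation, inequality \cite{nesterov2004,taylor2017}. One rewrites it as a dissipation inequality for a specially constructed nonquadratic storage function. One shows that this function is nonnegative. Finally, one telescopes its weighted values over all lags of the filter. Other treatments also begin with pointwise interpolation or subgradient inequalities \cite{vanscoy2022,gurbuzbalaban2026,pasechnyuk2026}. The work in \cite{pokutta2026} removes the function values by cyclic monotonicity, which it obtains through convex conjugation.

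This work sums over time first. The objective defines two convex functions whose sum is a quadratic. A sum over all times is unaffected by a delay, so the values of these two functions recombine into the quadratic even when one of them is delayed. What remains is a comparison of two norms, and there are no function values left to store.

This work provides:
\begin{itemize}
\item A derivation of the weighted Zames-Falb inequality from tangent planes and summation by parts (Lemma \ref{lem:shift} and Corollary \ref{cor:weighted}).
\item A complete proof of the certificate for every switching graph, dimension, and filter length, with non-strict LMIs and an explicit constant (Theorem \ref{thm:analysis}).
\item Two examples that force the corrections made to the printed statement (Section \ref{sec:examples}).
\end{itemize}
The two regulation theorems of \cite{miller2025} are also proved, so that no result of that paper is assumed.

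\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We write $\N=\{0,1,\ldots\}$, and $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm. Finitely supported signals $a,b:\Z\to\R^c$ have the inner product $\inp{a}{b}=\sum_{k\in\Z}a_k^\top b_k$ and the norm $\norm{a}=\inp{a}{a}^{1/2}$. The delay $(Sa)_k=a_{k-1}$ preserves both. Given a rate $\rho$, a bar denotes the weighted signal $\bar a_k=\rho^{-k}a_k$.

\subsection{Switched Systems}

A switched system $(\Sigma,\gs)$ consists of a directed graph $\gs$ with vertices $\{1,\ldots,N_s\}$ and edge set $\es$, together with one linear system $\Sigma_r$ per vertex. The admissible switching signals form the set $\text{Path}(\gs)$ of sequences $s$ with $(s_k,s_{k+1})\in\es$ for all $k\in\N$. Vertices that lie on no such path play no role and are deleted.

\section{Switched Optimization Algorithms}
\label{sec:algorithms}

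Fix $0<m<L<\infty$ and put $\ell=L-m$. A function $f:\R^c\to\R$ belongs to $\sml$ if $f-\frac m2\norm{\cdot}^2$ and $\frac L2\norm{\cdot}^2-f$ are convex. Such a function is continuously differentiable and has a unique minimizer $z^*$. Define
\begin{align}
f^0(y)&=f(z^*+y)-f(z^*), & f_m&=f^0-\tfrac m2\norm{\cdot}^2, & f^L&=\tfrac L2\norm{\cdot}^2-f^0.
\end{align}
The functions $f_m$ and $f^L$ are convex, their values and gradients vanish at $0$, and
\begin{align}
f_m+f^L=\tfrac\ell2\norm{\cdot}^2. \label{eq:split}
\end{align}
The \emph{sector signals} of an $\R^c$-valued signal $e$ are
\begin{align}
q_k&=\nabla f_m(e_k), & p_k&=\nabla f^L(e_k), & \text{so that}\quad q+p&=\ell e. \label{eq:sector}
\end{align}

A switched algorithm for minimizing $f$ is an interconnection
\begin{align}
x_{k+1}&=\Acl_{s_k}x_k+\Bcl_{s_k}w_k, & z_k&=\Ccl_{s_k}x_k, & w_k&=\nabla f(z_k), \label{eq:algorithm}
\end{align}
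with $x_0\in\R^n$ and $s\in\text{Path}(\gs)$. Following \cite{miller2025}, it is \emph{convergent} if there are states $x_r^*$ such that:
\begin{enumerate}
\item They form a fixed orbit with zero gradient: $\Acl_rx_r^*=x_{r'}^*$ and $\Ccl_rx_r^*=z^*$ for all $(r,r')\in\es$.
\item They all vanish if $z^*=0$.
\item Along every trajectory, $x_k-x_{s_k}^*\to0$, $z_k\to z^*$, and $w_k\to0$.
\end{enumerate}

\section{Optimization Algorithm Analysis}
\label{sec:analysis}

We first move the optimum to the origin, and then bound the decay of the error.

\subsection{Regulation}

The regulator equation for matrices $\Theta_r\in\R^{n\times c}$ is
\begin{align}
\Acl_r\Theta_r&=\Theta_{r'}, & \Ccl_r\Theta_r&=I_c & \forall (r,r')&\in\es. \label{eq:regulator}
\end{align}
The next result is \cite[Theorem 4.1]{miller2025}, and the change of variables is the one used there.

\begin{thm}
\label{thm:regulation}
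If \eqref{eq:regulator} holds, then the errors $v_k=x_k-\Theta_{s_k}z^*$ and $e_k=z_k-z^*$ of \eqref{eq:algorithm} satisfy
\begin{align}
v_{k+1}&=\Acl_{s_k}v_k+\Bcl_{s_k}w_k, & e_k&=\Ccl_{s_k}v_k, & w_k&=\nabla f^0(e_k). \label{eq:error}
\end{align}
If moreover $v_k\to0$ along every solution of \eqref{eq:error}, then \eqref{eq:algorithm} is convergent with $x_r^*=\Theta_rz^*$.
\end{thm}
\textit{Proof:} The states $\Theta_rz^*$ have properties 1 and 2 by \eqref{eq:regulator}. Subtracting the equations in property 1 from \eqref{eq:algorithm} gives \eqref{eq:error}. If $v_k\to0$, then $e_k\to0$ because there are finitely many modes, and $w_k\to0$ by continuity of $\nabla f^0$. \qed

\subsection{Exponential Convergence Rate Analysis}

The following lemma involves neither the algorithm, the filter, nor the rate. It is the only step of the rate estimate that uses convexity.

\begin{lem}[Shift inequality]
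\label{lem:shift}
Let $f\in\sml$, and let $q,p$ be the sector signals of a finitely supported signal $e:\Z\to\R^c$. Then $\inp{q}{S^\nu p}\le\inp{q}{p}$ for all $\nu\in\N$, and $\inp{q}{p}\ge0$.
\end{lem}
\textit{Proof:} In analogy with $\ell e=q+p$, define the finitely supported signal $y$ by $\ell y=q+S^\nu p$. By \eqref{eq:split}, the tangent planes of $f_m$ at $e_k$ and of $f^L$ at $e_{k-\nu}$ give
\[
\tfrac\ell2\norm{y_k}^2\ \ge\ f_m(e_k)+q_k^\top(y_k-e_k)+f^L(e_{k-\nu})+p_{k-\nu}^\top(y_k-e_{k-\nu}).
\]
Sum over $k\in\Z$. The delay drops out of $\sum_kf^L(e_{k-\nu})$ and $\sum_kp_{k-\nu}^\top e_{k-\nu}$, so a second use of \eqref{eq:split} yields
\[
\tfrac\ell2\norm{y}^2\ \ge\ \tfrac\ell2\norm{e}^2+\inp{q+S^\nu p}{y}-\inp{q+p}{e}\ =\ \ell\norm{y}^2-\tfrac\ell2\norm{e}^2.
\]
Thus $\norm{y}\le\norm{e}$, that is, $\norm{q+S^\nu p}\le\norm{q+p}$. Squaring and expanding proves the first claim. The second follows because $\inp{q}{S^\nu p}=0$ for large $\nu$. \qed

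A Zames-Falb filter for the rate $\rho\in(0,1]$ is given by coefficients $\lambda_0,\ldots,\lambda_{\nu_{\max}}$ with
\begin{align}
\lambda_\nu&\le0\quad\forall\nu\ge1, & \textstyle\sum_{\nu=0}^{\nu_{\max}}\rho^{-\nu}\lambda_\nu&\ge0. \label{eq:lambda}
\end{align}
We set $\lambda_\nu=0$ for $\nu>\nu_{\max}$. The filter maps $\bar p$ to the signal $\bar g_k=\sum_{j=0}^k\lambda_{k-j}\bar p_j$.

\begin{cor}
\label{cor:weighted}
Under \eqref{eq:lambda}, the sector signals of any $e:\N\to\R^c$ satisfy $\sum_{k=0}^{T-1}\bar q_k^\top\bar g_k\ge0$ for all $T\ge1$.
\end{cor}
\textit{Proof:} Put $\mu_\nu=\rho^{-\nu}\lambda_\nu$. For $0\le t<T$, let $q',p'$ agree with $q,p$ on the window $\{t,\ldots,T-1\}$ and vanish elsewhere. These are the sector signals of the same truncation of $e$. Lemma \ref{lem:shift} and \eqref{eq:lambda} therefore give
\[
J_t:=\sum_{t\le j\le k<T}\mu_{k-j}\,q_k^\top p_j\ =\ \sum_\nu\mu_\nu\inp{q'}{S^\nu p'}\ \ge\ \Big(\sum_\nu\mu_\nu\Big)\inp{q'}{p'}\ \ge\ 0.
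\]
The weight $\rho^{-2j}$ equals $1$ plus its nonnegative increments at $t=1,\ldots,j$. Hence
\[
\sum_{k=0}^{T-1}\bar q_k^\top\bar g_k\ =\sum_{0\le j\le k<T}\rho^{-2j}\mu_{k-j}\,q_k^\top p_j\ =\ J_0+\sum_{t=1}^{T-1}\big(\rho^{-2t}-\rho^{-2(t-1)}\big)J_t,
\]
and every term on the right is nonnegative. \qed

Let $(A_f,B_f,C_f,D_f)$ be a realization of the filter, with state $\psi$ and $\psi_0=0$. Along \eqref{eq:error}, the sector signals of $e$ satisfy $w=q+me$ and $p=\ell e-q$. Substituting these relations shows that $\eta_k=(\bar v_k,\psi_k)$ obeys
\begin{align}
\eta_{k+1}&=\hat\Acl_{s_k}\eta_k+\hat\Bcl_{s_k}\bar q_k, & \bar g_k&=\hat\Ccl_{s_k}\eta_k+\hat\Dcl_{s_k}\bar q_k, \label{eq:filtered}
\end{align}
where
\begin{align}
\mat{c|c}{\hat\Acl_r&\hat\Bcl_r\\\hline \hat\Ccl_r&\hat\Dcl_r}
=\mat{cc|c}{\rho^{-1}(\Acl_r+m\Bcl_r\Ccl_r)&0&\rho^{-1}\Bcl_r\\
\ell B_f\Ccl_r&A_f&-B_f\\\hline
\ell D_f\Ccl_r&C_f&-D_f}. \label{eq:realization}
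\end{align}
The main result is \cite[Theorem 4.3]{miller2025}, with the corrections listed in Remark \ref{rmk:statement}.

\begin{thm}
\label{thm:analysis}
Let $\rho\in(0,1)$, and assume \eqref{eq:regulator} and \eqref{eq:lambda}. Suppose that matrices $M_r\succ0$ satisfy
\begin{align}
\begin{pmatrix}\hat\Acl_r&\hat\Bcl_r\\ I&0\end{pmatrix}^{\!\top}
\begin{pmatrix}M_{r'}&0\\0&-M_r\end{pmatrix}
\begin{pmatrix}\hat\Acl_r&\hat\Bcl_r\\ I&0\end{pmatrix}
+\begin{pmatrix}0&\hat\Ccl_r^\top\\ \hat\Ccl_r&\hat\Dcl_r+\hat\Dcl_r^\top\end{pmatrix}\preceq0
\qquad\forall(r,r')\in\es. \label{eq:lmi}
\end{align}
Choose $\alpha,\beta>0$ with $\alpha I\preceq M_r\preceq\beta I$ for all $r$. Then \eqref{eq:algorithm} is convergent for every $f\in\sml$, and
\begin{align}
\norm{x_k-\Theta_{s_k}z^*}\le\sqrt{\beta/\alpha}\;\rho^k\,\norm{x_0-\Theta_{s_0}z^*} \label{eq:rate}
\end{align}
holds for all $x_0\in\R^n$, $s\in\mathrm{Path}(\gs)$, and $k\in\N$.
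\end{thm}
\textit{Proof:} Evaluate the quadratic form in \eqref{eq:lmi} for the edge $(s_k,s_{k+1})$ at the vector $(\eta_k,\bar q_k)$. By \eqref{eq:filtered},
\begin{align}
\eta_{k+1}^\top M_{s_{k+1}}\eta_{k+1}-\eta_k^\top M_{s_k}\eta_k+2\bar q_k^\top\bar g_k\le0. \label{eq:step}
\end{align}
Sum over $0\le k<T$ and apply Corollary \ref{cor:weighted}. Since $\eta_0=(v_0,0)$, we obtain
\[
\alpha\rho^{-2T}\norm{v_T}^2\le\eta_T^\top M_{s_T}\eta_T\le\eta_0^\top M_{s_0}\eta_0\le\beta\norm{v_0}^2.
\]
This is \eqref{eq:rate}, and convergence follows from Theorem \ref{thm:regulation}. \qed

The iterates inherit the rate $\rho$ from every initial state, because $z_k-z^*=\Ccl_{s_k}v_k$. If the state is initialized from a first iterate as $x_0=\Theta_{s_0}z_0$, then $v_0=\Theta_{s_0}(z_0-z^*)$, and \eqref{eq:rate} gives
\begin{align}
\norm{z_k-z^*}&\le\gamma_z\rho^k\norm{z_0-z^*}, & \gamma_z&=\sqrt{\beta/\alpha}\,\max_r\norm{\Ccl_r}\,\max_r\norm{\Theta_r}. \label{eq:rate_z}
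\end{align}

\begin{remark}
\label{rmk:statement}
The LMIs and the sum in \eqref{eq:lambda} are assumed strict in \cite{miller2025}, which is a special case. Theorem \ref{thm:analysis} otherwise differs from the printed statement as follows.
\begin{enumerate}
\item The LMI in \cite[(32)]{miller2025} has $\diag(M_r,-M_{r'})$ in place of $\diag(M_{r'},-M_r)$. This makes no difference for a common matrix $M$. The printed order is also valid if $\es$ is symmetric: put $s_{-1}=s_1$ and use the edge $(s_k,s_{k-1})$ at time $k$, so that \eqref{eq:step} holds with the matrices $M_{s_k}$ and $M_{s_{k-1}}$ and telescopes as before. On general directed graphs the printed order can certify a divergent algorithm (Section \ref{sec:ring}).
\item The proof in \cite{miller2025} concludes that the weighted state is bounded, which is \eqref{eq:rate}. The definition in \cite[(20)]{miller2025} instead asks for an estimate of the form \eqref{eq:rate_z}, without specifying $x_0$. Such an estimate cannot hold for all initial states (Section \ref{sec:initial}).
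\item The realization \eqref{eq:realization} follows the signal definitions in \cite[(27)]{miller2025}. The matrices in \cite[(30)--(31)]{miller2025} misprint these definitions. Read literally, they give $\hat\Dcl_r=\ell\lambda_0I\succ0$, for which the LMI is never feasible. The size of $M_r$ is the dimension of $\eta$, which is $n+c\nu_{\max}$ for the shift-register realization of the filter.
\end{enumerate}
\end{remark}

\begin{remark}
\label{rmk:literature}
The inequalities in Lemma \ref{lem:shift} and Corollary \ref{cor:weighted} are known, and the contribution here is their derivation. The first is a correlation inequality of the type in \cite{zames1968,willems1968}, and expresses the cyclic monotonicity used in \cite[Section 3.1]{pokutta2026}. The second is \cite[Lemma 5]{scherer2023}. The established route introduces the storage function $V=\ell f_m-\frac12\norm{\nabla f_m}^2$, and deduces from co-coercivity that
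\[
q_k^\top(p_k-p_j)\ge V(e_k)-V(e_j)\qquad\text{and}\qquad V\ge0.
\]
Lemma \ref{lem:shift} replaces these first three stages at about the cost of proving co-coercivity alone. The identity that ends Corollary \ref{cor:weighted} replaces the weighted telescoping of $V$.

The ingredients have earlier sources. The point $y_k$ is the test point in the textbook proof of co-coercivity \cite[Theorem 2.1.5]{nesterov2004}. Maximizing the norm of a sum by coupling each summand optimally to that sum is an idea of Knott and Smith in optimal transport \cite{knott1994,ruschendorf2002}. To our knowledge it has not been applied to Zames-Falb filters. The passage from windows to weights is Abel summation. The summation of \eqref{eq:step} is the usual dissipation argument \cite{lessard2016}, with the mode-dependent quadratic forms of \cite{daafouz2002}.
\end{remark}

\section{Algorithm Synthesis}
\label{sec:synthesis}

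This section is not needed for Theorem \ref{thm:analysis}. It verifies that the internal model of \cite{miller2025}, which builds on \cite{francis1976,stoorvogel2000}, supplies the hypothesis \eqref{eq:regulator} during synthesis. Consider a network with modes
\begin{align}
P_r:\qquad \mat{c}{x^N_{k+1}\\\hline z_k\\ y_k}
=\mat{c|cc}{A_r&B_{r,1}&B_{r,2}\\\hline C_{r,1}&D_{r,11}&D_{r,12}\\ C_{r,2}&D_{r,21}&D_{r,22}}
\mat{c}{x^N_k\\\hline w_k\\ u_k}.
\end{align}
Assume that there are matrices $\Pi_r,\Gamma_r$ with
\begin{align}
A_r\Pi_r+B_{r,2}\Gamma_r&=\Pi_{r'}, & C_{r,1}\Pi_r+D_{r,12}\Gamma_r&=I_c & \forall(r,r')&\in\es, \label{eq:regulator_open}
\end{align}
and put $\Phi_r=C_{r,2}\Pi_r+D_{r,22}\Gamma_r$. The internal model is
\begin{align}
Q_r:\qquad \omega_{k+1}&=\omega_k+\tilde u_{1,k}, & u_k&=-\Gamma_r\omega_k+\tilde u_{2,k}, & \tilde y_k&=\Phi_r\omega_k+y_k.
\end{align}
The following result is \cite[Theorem 5.2]{miller2025}.

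\begin{thm}
\label{thm:synthesis}
Let $R$ be a switched linear system from $\tilde y$ to $\tilde u=(\tilde u_1,\tilde u_2)$ whose interconnection with $P$ and $Q$ is well-posed. Then the interconnection satisfies \eqref{eq:regulator} with $\Theta_r=(\Pi_r^\top,\,-I_c,\,0)^\top$.
\end{thm}
\textit{Proof:} Fix $(r,r')\in\es$ and $d\in\R^c$. In mode $r$, with state $\Theta_rd$ and input $w=0$, the values $u=\Gamma_rd$, $y=\Phi_rd$, $\tilde y=0$, $\tilde u=0$ solve the loop equations. This solution is unique by well-posedness. By \eqref{eq:regulator_open}, the output is $z=d$ and the next state is $\Theta_{r'}d$. \qed

Theorem \ref{thm:analysis} thus applies to every such $R$ for which the closed loop has no feedthrough from $w$ to $z$ and satisfies \eqref{eq:lmi}.

\section{Examples}
\label{sec:examples}

These examples justify items 1 and 2 of Remark \ref{rmk:statement}. Both use $c=1$, $m=1$, $L=3$, $\rho=2/3$, the identity filter ($\nu_{\max}=0$, $\lambda_0=1$), and the objective $f(z)=z^2$ with $z^*=0$. The state is $x=(a,b)$ with scalar $a$, and
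\begin{align}
\Acl_r&=\begin{pmatrix}1&0\\0&N_r\end{pmatrix}, &
\Bcl_r&=\begin{pmatrix}-1/2\\0\end{pmatrix}, &
\Ccl_r&=\begin{pmatrix}1&\epsilon\mathbf 1^\top\end{pmatrix}, &
\Theta_r&=\begin{pmatrix}1\\0\end{pmatrix},
\end{align}
where $\mathbf 1$ is the all-ones vector. Equation \eqref{eq:regulator} holds for all $N_r$ and $\epsilon$.

\subsection{Directed Ring}
\label{sec:ring}

Let $\gs$ be the cycle $1\to2\to3\to1$, and let $\delta_1,\delta_2,\delta_3$ be the unit vectors of $\R^3$, with indices taken modulo $3$. Choose $N_r=2\delta_{r+1}\delta_r^\top$ and $M_r=\diag(3,\,I_3+9\delta_{r-1}\delta_{r-1}^\top)$. At $\epsilon=0$, the LMI with the printed order $\diag(M_r,-M_{r+1})$ has the quadratic form
\begin{align}
\Big[\tfrac{27}{16}(a-q)^2+9b_r^2\Big]-\Big[3a^2+\norm{b}^2+9b_r^2\Big]+2q(2a-q)
=-a^2-\tfrac5{16}(a-q)^2-\norm{b}^2 \label{eq:example}
\end{align}
in the variables $(a,b,q)$, where $b_r=\delta_r^\top b$. This form is negative definite, so the three printed LMIs remain strictly feasible for small $\epsilon>0$.

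Now start from $s_0=1$ and $x_0=(0,\delta_1)$. The second block of $x_k$ is $2^k\delta_{s_k}$, so $z_k=a_k+\epsilon2^k$ and $a_{k+1}=a_k-z_k=-\epsilon2^k$. Hence $z_{k+1}=\epsilon2^k$, and the algorithm diverges.

\subsection{Arbitrary Initial States}
\label{sec:initial}

Let $\gs$ be one vertex with a self-loop, let $b$ be scalar, and choose $N_1=0$ and $M_1=\diag(3,1)$. The two index orders coincide. At $\epsilon=0$ the quadratic form of the LMI is again the right-hand side of \eqref{eq:example}, so the LMI holds strictly for small $\epsilon>0$. The initial state $x_0=(-\epsilon,1)$ gives $z_0=0=z^*$ and $z_1=-\epsilon$. No constant $\gamma_z$ makes the estimate in \eqref{eq:rate_z} true for this trajectory.

\section{Conclusion}
\label{sec:conclusion}

The convergence certificate for switched optimization algorithms follows from the norm inequality $\norm{q+S^\nu p}\le\norm{q+p}$, which is a sum of tangent-plane inequalities. The filter condition makes every window sum nonnegative, and the exponentially weighted sum is a nonnegative combination of window sums. Switching enters only through the error coordinates and the final summation of the LMIs. The certificate remains a sufficient condition, and the question of necessary conditions raised in \cite{miller2025} is not addressed here.

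\end{document}
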